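# Finite-sample false positive control for sure independence screening in Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal Cox screening is often tuned by naming the number $f$ of false positives that can be tolerated among $p_n$ covariates. The usual cutoff comes from a normal approximation whose error can far exceed the tail probability it is meant to deliver. We ask whether some cutoff keeps this promise for every sample size, dimension and covariate distribution, and we show that one does. If a covariate is independent of the censored outcome, then its partial likelihood ratio, maximized over nonnegative coefficients, exceeds $1/q$ with probability at most $q$. This inequality is sharp and needs no regularity conditions. Thresholding the ordinary likelihood ratio statistics at $2\log(2p_n/f)$ therefore yields at most $f$ expected false positives. When censoring may depend on the covariate, we show that the inequality fails by an unbounded factor. We also show that this factor is at most a fixed power of $\log(1/q)$, uniformly over sample sizes, covariate values and censoring times.

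KEYWORDS: Cox model; demimartingale; false positive control; partial likelihood ratio; sure independence screening.

RUNNING TITLE: Finite-sample Cox screening

## 1 Introduction

Genomic studies of survival routinely record thousands or millions of covariates on each patient. A common first step is to fit one Cox (1972) regression per covariate and discard the covariates that show little association with the outcome. This is the survival version of sure independence screening (Fan and Lv, 2008; Fan et al., 2010). Zhao and Li (2012) gave its tuning parameter a concrete meaning. In their principled procedure, PSIS, the analyst names a tolerable number $f$ of false positives, and each of the $p_n$ marginal Wald statistics is compared with the normal quantile for level $f/p_n$.

This level lies far in the tail. Zhao and Li (2012) bound the false positive rate by $f/p_n+O(n^{-1/2})$, so their bound on the number of false positives is $f+O(p_nn^{-1/2})$. The remainder dominates in the settings for which screening was designed, and normal approximations are known to produce many false associations between rare mutations and survival (Vandin et al., 2015).

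Several remedies are available. Higher-order and saddlepoint methods improve the approximation (Pierce and Bellio, 2015; Bi et al., 2020), and van Cutsem and Sardy (2025) calibrate penalized Cox regression through an asymptotic pivot, but these are not finite-sample guarantees. Permutation methods give such guarantees (Vandin et al., 2015), at the cost of computing an extreme tail of a null distribution that changes with the covariate. The partial likelihood ratio at a prespecified or sequentially learned coefficient is a martingale, which also gives valid tests (ter Schure et al., 2020), as does sample splitting (Wasserman et al., 2020). These last methods replace the maximized likelihood ratio by a different statistic.

Two questions are left open. First, is there a cutoff depending only on $p_n/f$, applied to a statistic that Cox software already reports, that always delivers at most $f$ expected false positives? Second, Zhao and Li (2012) require the unimportant covariates to be independent of the censoring times. How much of such a guarantee is owed to that requirement?

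In a one-parameter exponential family the first question is settled by the bound of Chernoff (1952); see Chardon et al. (2026, Section 3.1) for generalized linear models. That argument uses a scalar sufficient statistic. The partial likelihood has none, because its denominators depend on the order of the earlier failures. The closest result we know of outside exponential families is due to Ming et al. (2026). They prove that $\sup_{\lambda\in[0,1]}\prod_i(1-\lambda+\lambda E_i)$ exceeds $1/q$ with probability at most $q$, for independent nonnegative $E_i$ with means at most one. Their proof uses the linearity of the factors in $\lambda$ to pass to elementary symmetric polynomials, and does not cover the Cox model.

Here we answer both questions. We prove the Chernoff bound, with constant one, for the maximized partial likelihood ratio. We then show that covariate-dependent censoring raises the required cutoff by a term of exact order $\log\log(p_n/f)$ in the worst case. To our knowledge these are the first exponential tail bounds for this statistic that are uniform over the sample size, the covariates and the censoring.

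Section 2 reviews PSIS. Section 3 gives the procedure and its properties, Section 4 contains numerical examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Principled sure independence screening

Each of $n$ independent and identically distributed subjects has a survival time $T_i$, a censoring time $C_i$ and covariates $\mathbf Z_i=(Z_{i1},\ldots,Z_{ip_n})$. We observe $\mathbf Z_i$, $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. The hazard of $T_i$ is $\lambda_0(t)\exp(\boldsymbol\alpha_0^T\mathbf Z_i)$, and the important covariates form the set $\mathcal M=\{j:\alpha_{0j}\neq0\}$, of size $s_n$. Failure times are untied unless we say otherwise.

With $R(t)=\{i:X_i\ge t\}$ denoting the risk set, the marginal log partial likelihood ratio for covariate $j$ is

$$
\ell_j(\beta)=\sum_{i=1}^n\delta_i\Big[\beta Z_{ij}-\log\Big\{\frac1{|R(X_i)|}\sum_{l\in R(X_i)}e^{\beta Z_{lj}}\Big\}\Big].\tag{1}
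$$

It is concave, is bounded above, and vanishes at zero. Let $\hat\beta_j$ be its maximizer and let $I_j=-\ell_j''$. For $0<f\le p_n$, PSIS keeps covariate $j$ when

$$
I_j(\hat\beta_j)^{1/2}|\hat\beta_j|\ge\gamma_n=\Phi^{-1}\{1-f/(2p_n)\}.
$$

Its analysis assumes bounded covariates, a bounded $\|\boldsymbol\alpha_0\|_1$, and a lower bound on the information. Our false positive bounds use none of these.

## 3 Likelihood ratio screening

### 3.1 Method

Define

$$
G_j^+=\sup_{\beta\ge0}\ell_j(\beta),\qquad G_j=\sup_{\beta\in\mathbb R}\ell_j(\beta).
$$

Then $2G_j$ is the usual likelihood ratio statistic, and it is finite even when $\hat\beta_j$ does not exist. The procedure is as follows.

1. Fit each marginal Cox model and record $G_j$.
2. Choose $f$ and set $x_n=\log(2p_n/f)$.
3. Keep the covariates in $\hat{\mathcal M}=\{j:G_j\ge x_n\}$.

Ranking covariates by marginal partial likelihood is already used by Fan et al. (2010). Our contribution is the guarantee attached to the cutoff.

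### 3.2 Theoretical properties

For a fixed $\beta$, the ratio $\exp\{\ell_j(\beta)\}$ has null mean one, so $\ell_j(\beta)\ge x$ with probability at most $e^{-x}$. Our first result shows that the same bound holds after maximizing over a half-line.

**Theorem 1** *Suppose that $Z_{1j},\ldots,Z_{nj}$ are exchangeable given the outcomes $\mathcal O=\{(X_i,\delta_i)\}_{i\le n}$. Then for every $n$ and every $x>0$,*

$$
P(G_j^+\ge x\mid\mathcal O)\le e^{-x},\qquad P(G_j\ge x\mid\mathcal O)\le2e^{-x}.
$$

*The bounds remain true when tied failures are handled by the method of Efron (1977). They also hold for the stratified partial likelihood if the covariate is exchangeable within strata.*

Both constants are sharp. With no censoring and a continuous covariate, each of the two perfectly ordered samples has probability $1/n!$, which gives equality at $x=\log n!$. Equality also occurs at moderate levels. Suppose that a single failure precedes all the censoring times, and that the covariate is a random arrangement of $m$ ones, $m$ minus ones and $n-2m$ zeros. Then both bounds are attained at $x=\log(n/m)$.

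Thus $\min\{1,2\exp(-G_j)\}$ is a valid p-value for any covariate distribution, including rare, skewed or heavy-tailed ones. It can be used, for example, in the procedure of Benjamini and Yekutieli (2001).

Now let censoring depend on the covariate. We call the values $\{(Z_{ij},C_i)\}_{i\le n}$ the *design*. If the survival times are independent of the design, then $\exp\{\ell_j(\beta)\}$ still has mean one for each $\beta$, and one might expect Theorem 1 to persist. It does not, even with a larger constant.

**Theorem 2** *There are arbitrarily large $x$ for which some fixed design, with independent standard exponential survival times, satisfies*

$$
P(G_j^+\ge x)\ge x^{1/5}e^{-x}.
$$

However, the loss is never worse than a power of $x$.

**Theorem 3** *There is an absolute constant $c$ with the following property. For every $n$ and every fixed design, if the $T_i$ are independent with a common continuous distribution, then for all $x>0$,*

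$$
P(G_j^+\ge x)\le c(1+x)^9e^{-x}.
$$

These results give the screening guarantee. The assumptions are listed in the Appendix. Assumption 1 says that each unimportant covariate is independent of the observed outcome, while Assumption 2 allows it to affect censoring.

**Theorem 4 (False positive control property)** *Under Assumption 1, the cutoff $x_n=\log(2p_n/f)$ gives*

$$
E|\hat{\mathcal M}\cap\mathcal M^c|\le f
$$

*for all $n$ and $p_n$. Under Assumption 2, the same holds with the cutoff $x_n+9\log(1+x_n)+c'$, where $c'$ is an absolute constant.*

The unimportant covariates may depend on one another arbitrarily. By Theorem 2, no cutoff of the form $x_n+o(\log x_n)$ gives this guarantee for every fixed design.

Finally, both cutoffs retain the important covariates. The argument is standard and is included for completeness.

**Theorem 5 (Sure screening property)** *Under Assumption 3, there is a constant $c_2>0$ such that, for $n$ sufficiently large and any cutoff at most $c_1^2n^{1-2\kappa}/(8K^2)$,*

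$$
P(\mathcal M\subseteq\hat{\mathcal M})\ge1-s_n\exp(-c_2n^{1-2\kappa}).
$$

For fixed $f$, this covers both cutoffs of Theorem 4 whenever $\log p_n=o(n^{1-2\kappa})$.

## 4 Numerical examples

The figures in this section are direct calculations. We first show that Theorem 1 has no analogue for the Wald statistic. Suppose that there is no censoring and that the $Z_{ij}$ are Bernoulli with mean $1/n$, independent of survival. With probability $n^{-1}(1-1/n)^{n-1}\ge1/(en)$, the second subject to fail is the only one with $Z_{ij}=1$. The partial likelihood is then proportional to

$$
\frac{e^\beta}{(e^\beta+n-1)(e^\beta+n-2)}.
$$

Hence $\hat\beta_j=\frac12\log\{(n-1)(n-2)\}$ and $I_j(\hat\beta_j)\to1/2$, so the Wald statistic is about $(\log n)/\sqrt2$. A distribution-free cutoff for it must therefore be at least of order $\log(p_n/f)$, whereas $\gamma_n$ is of order $\{\log(p_n/f)\}^{1/2}$.

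For instance, take $n=1000$, $p_n=10^5$ and $f=1$, with all covariates of this kind. The Wald statistic above is 4.88 and $\gamma_n=4.42$. PSIS then keeps more than 36 unimportant covariates on average, while our procedure keeps at most one.

Table 1 compares the two cutoffs on the normal scale. The value $p_n=9072$ is the number of probesets in the myeloma study of Zhao and Li (2012). The guarantee costs about half a standard error. When the chi-squared approximation is accurate, this makes the expected count smaller than $f$ by a factor of about $2(\pi x_n)^{1/2}$.

Table 1: Cutoffs on the normal scale for $f=1$

| $p_n$ | $10^3$ | $9072$ | $10^5$ | $10^6$ | $10^8$ |
|---|---|---|---|---|---|
| PSIS, $\gamma_n$ | 3.29 | 3.87 | 4.42 | 4.89 | 5.73 |
| Theorem 4, $(2x_n)^{1/2}$ | 3.90 | 4.43 | 4.94 | 5.39 | 6.18 |

## 5 Discussion

With the likelihood ratio statistic and a slightly higher cutoff, the tuning parameter $f$ bounds the expected number of false positives in every sample. Our results also measure the role of independence between censoring and the unimportant covariates. With it, the tail bound has constant one. Without it, a polynomial factor is necessary and sufficient.

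Several questions remain. The best exponent in Theorem 3 lies between $1/5$ and $9$. We have not optimized it or the constant, so the second cutoff in Theorem 4 is mainly of theoretical interest. The example in Theorem 2 is a fixed design, and we do not know whether the factor stays unbounded after averaging over independently sampled designs. Our treatment of ties does not cover Breslow's approximation. If censoring depends jointly on important and unimportant covariates, an unimportant covariate can have a nonzero marginal coefficient, and neither Assumption 1 nor Assumption 2 need hold. Finally, screening requires only tests of $\beta=0$. Bounds at other null values would give finite-sample confidence intervals for hazard ratios.

## References

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *The Annals of Statistics* **29,** 1165–1188.

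Bi, W., Fritsche, L. G., Mukherjee, B., Kim, S., and Lee, S. (2020). A fast and accurate method for genome-wide time-to-event data analysis and its application to UK Biobank. *American Journal of Human Genetics* **107,** 222–233.

Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics* **23,** 493–507.

Cox, D. R. (1972). Regression models and life-tables (with discussion). *Journal of the Royal Statistical Society, Ser. B* **34,** 187–220.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. *Journal of the American Statistical Association* **72,** 557–565.

Fan, J., Feng, Y., and Wu, Y. (2010). High-dimensional variable selection for Cox's proportional hazards model. *IMS Collections* **6,** 70–86.

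Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Ser. B* **70,** 849–911.

Hollander, M., Proschan, F., and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *The Annals of Statistics* **5,** 722–733.

Kalbfleisch, J. D. and Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. *Biometrika* **60,** 267–278.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **59,** 361–371.

Pierce, D. A. and Bellio, R. (2015). Beyond first-order asymptotics for Cox regression. *Bernoulli* **21,** 401–419.

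Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics* **41,** 1397–1409.

Savage, I. R. (1957). Contributions to the theory of rank order statistics: the "trend" case. *The Annals of Mathematical Statistics* **28,** 968–977.

ter Schure, J., Pérez-Ortiz, M. F., Ly, A., and Grünwald, P. (2020). The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. arXiv:2011.06931.

van Cutsem, M. and Sardy, S. (2025). Survival of the fittest Cox model: pivotal variable selection for time-to-event data. arXiv:2510.19374.

Vandin, F., Papoutsaki, A., Raphael, B. J., and Upfal, E. (2015). Accurate computation of survival statistics in genome-wide studies. *PLoS Computational Biology* **11,** e1004071.

Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences* **117,** 16880–16890.

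Zhao, S. D. and Li, Y. (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. *Journal of Multivariate Analysis* **105,** 397–411.

## A Appendix

### A.1 Assumptions

**Assumption 1** *For each $j\in\mathcal M^c$, $Z_{ij}$ is independent of $(X_i,\delta_i)$.*

**Assumption 2** *The distribution of $T_i$ is continuous, and for each $j\in\mathcal M^c$, $T_i$ is independent of $(Z_{ij},C_i)$.*

**Assumption 3** *There are positive constants $K,\tau,\pi_0,c_1$ and a constant $\kappa\in[0,1/2)$ such that $X_i\le\tau$, $P(X_i=\tau)\ge\pi_0$, and for each $j\in\mathcal M$, $|Z_{ij}|\le K$ and $|u_j|\ge c_1n^{-\kappa}$. Here $u_j=E[\delta_i\{Z_{ij}-e_j(X_i)\}]$ and $e_j(t)=E(Z_{ij}\mid X_i\ge t)$.*

Assumption 1 holds in the setting of Zhao and Li (2012), where censoring is conditionally independent of survival and the unimportant covariates are independent of the important covariates and $C_i$, taken jointly. The quantity $u_j$ is their limiting marginal score at $\beta=0$. We state the signal condition directly in terms of it, in place of their covariance condition. In the proofs we drop the subscript $j$.

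### A.2 Proof of Theorem 1

We represent the partial likelihood as the likelihood of a random permutation. We then find a partial order in which the likelihood is increasing and the permutation is stochastically increasing in $\beta$, and finish with a first-passage argument in $\beta$. Monotonicity of uncensored rank likelihoods under transpositions goes back to Savage (1957); see also Hollander et al. (1977). The first-passage step is the demimartingale argument of Newman and Wright (1982), which Ming et al. (2026) also use.

Condition on $\mathcal O$ and on the unordered covariate values, labeled $z_1,\ldots,z_n$. Sort the outcomes into positions $1,\ldots,n$, placing a failure before any censoring at the same time. By exchangeability we may assume that position $k$ carries $z_{\sigma(k)}$, where $\sigma$ is a uniform permutation. Then

$$
L_\beta(\sigma)=e^{\ell(\beta)}=\prod_{k\text{ a failure position}}\frac{(n-k+1)e^{\beta z_{\sigma(k)}}}{\sum_{l\ge k}e^{\beta z_{\sigma(l)}}}.
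$$

Let $P_\beta$ be the law obtained by filling the positions in order as follows. At a failure position, an unused label $i$ is drawn with probability proportional to $e^{\beta z_i}$. At a censored position, an unused label is drawn uniformly. Then $P_\beta(\sigma)=L_\beta(\sigma)/n!$, and $P_0$ is uniform.

Call the exchange of the labels at positions $k<l$ an *improvement* if $k$ is a failure position and $z_{\sigma(k)}\le z_{\sigma(l)}$. For $\beta\ge0$, an improvement does not decrease $L_\beta$. Indeed, the product of the numerators does not decrease, the denominators at positions in $(k,l]$ do not increase, and the other denominators are unchanged. Call a set of permutations *increasing* if it is closed under improvements.

**Lemma 1** *If $A$ is increasing, then $P_\beta(A)$ is nondecreasing in $\beta$.*

*Proof.* Given an ordered list $\pi$ of the labels, generate $\sigma$ by taking the first unused label of $\pi$ at each failure position and a uniformly chosen unused label at each censored position. Let $\varphi(\pi)$ be the probability that $\sigma\in A$.

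Let $E_1,\ldots,E_n$ be independent standard exponential variables, and let $\pi_\beta$ list the labels in increasing order of $E_ie^{-\beta z_i}$. By lack of memory, the permutation generated from $\pi_\beta$ has law $P_\beta$. Thus $P_\beta(A)=E\varphi(\pi_\beta)$.

Suppose that $a$ immediately precedes $b$ in $\pi$, that $z_a\le z_b$, and that $\pi'$ exchanges them. We claim that $\varphi(\pi')\ge\varphi(\pi)$. Run the two constructions with the same choices at censored positions. They agree until one of $a,b$ is first used, and there are two cases.

- If this happens at a censored position, both runs use the same label. The remaining lists are then identical, so the outputs can be taken equal.
- If it happens at a failure position, the first run uses $a$ and the second uses $b$. The remaining lists differ only in that one has $b$ where the other has $a$. Continue with the same choices under this renaming. The second output is then an improvement of the first.

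Since $A$ is increasing, the claim follows.

Now let $\beta<\beta'$. If $a$ precedes $b$ in $\pi_\beta$ but follows it in $\pi_{\beta'}$, then $z_a<z_b$. We can turn $\pi_\beta$ into $\pi_{\beta'}$ by repeatedly exchanging an adjacent pair whose order differs from that in $\pi_{\beta'}$, and each such exchange is covered by the claim. Hence $\varphi(\pi_\beta)\le\varphi(\pi_{\beta'})$ almost surely. ∎

Fix $y>0$ and $0=\beta_0\le\beta_1<\cdots<\beta_m$. Let $B_0=\emptyset$ and $B_k=\{\max_{1\le i\le k}L_{\beta_i}>y\}$. These sets are nested and increasing, and $L_{\beta_k}>y$ on $B_k\setminus B_{k-1}$. By Lemma 1,

$$
yP_0(B_m)\le\sum_{k=1}^mP_{\beta_k}(B_k\setminus B_{k-1})\le\sum_{k=1}^m\{P_{\beta_k}(B_k)-P_{\beta_{k-1}}(B_{k-1})\}\le1.\tag{2}
$$

There are finitely many permutations, so for a suitable grid $B_m=\{\sup_{\beta\ge0}L_\beta>y\}$. Letting $y\uparrow e^x$ proves the first bound. Applying it also to $-z$ proves the second.

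With tied failures, let $\bar L_\beta(\sigma)$ be the average of $L_\beta$ over all rearrangements within the groups of tied failure positions, as in Kalbfleisch and Prentice (1973). An improvement within a group leaves $\bar L_\beta$ unchanged. Any other improvement remains an improvement after each rearrangement, so it does not decrease $\bar L_\beta$. The sets $B_k$ defined from $\bar L$ are therefore increasing. They are also invariant under rearrangement, and every invariant set $B$ satisfies $E_0(\bar L_\beta I_B)=P_\beta(B)$. Hence (2) holds for $\bar L$.

For a tied group $D$ with risk set $R$, the denominator at its $(i+1)$th position averages to $\sum_Re^{\beta z}-(i/|D|)\sum_De^{\beta z}$, which is Efron's denominator. The reciprocal of a product of positive numbers is jointly convex. By Jensen's inequality, Efron's likelihood ratio is thus at most $\bar L_\beta$.

With strata, $L_\beta$ and $P_\beta$ are products. Applying Lemma 1 to one stratum at a time gives (2) again. ∎

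### A.3 Proof of Theorem 2

We construct $d+1$ disjoint events on which the likelihood ratio reaches nearly the same height, at widely separated values of $\beta$.

For an integer $d\ge2$, put $r=2d^2$, $b=2dr$, $m=r(b+r)-r$ and $n=r+b+m$. Divide the subjects into $A=\{1,\ldots,r\}$, a group $B$ of size $b$, and a group $B'$ of size $m$. For a large $\rho$, set $z_i=\rho^{-2i}$ for $i\le d$, $z_i=0$ on the rest of $A\cup B$, and $z_i=-1$ on $B'$. Censor group $B$ at the time $t_0$ given by $1-e^{-t_0}=d/n$, and leave the others uncensored.

For $k=0,\ldots,d$, let $\mathcal E_k$ be the event that

- exactly $d$ failures occur by time $t_0$;
- the first $k$ of them are subjects $1,\ldots,k$, in that order, and the other $d-k$ belong to $B$; and
- the remaining members of $A$ all fail before any member of $B'$.

These events are disjoint. Write $(a)_k=a(a-1)\cdots(a-k+1)$, and let $\omega$ be the probability that a Binomial$(n,d/n)$ variable equals $d$. Then

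$$
P(\mathcal E_k)=\omega\,\frac{(b)_{d-k}}{(n)_d}\binom{m+r-k}{r-k}^{-1}.
$$

Take $\beta_k=\rho^{2k+1}$ and let $\rho\to\infty$. Each of the subjects $1,\ldots,k$ has a weight $e^{\beta_kz_i}$ that dominates all the smaller weights. The rest of $A\cup B$ have weights tending to one, and the members of $B'$ have a common weight tending to zero. Uniformly on $\mathcal E_k$, therefore,

$$
e^{\ell(\beta_k)}\to L_k=\frac{(n)_d}{(b+r-k)_{d-k}}\binom{m+r-k}{r-k}.
$$

It follows that $P(\mathcal E_k)L_k\ge\omega(1-r/b)^d\ge\omega/2$. Since $m+r=r(b+r)$, we also have

$$
\frac{L_{k+1}}{L_k}=\frac{(b+r-k)(r-k)}{m+r-k}\in[1-2k/r,\ 1].
$$

Because $\sum_{k<d}2k/r\le1/2$, every $L_k$ lies in $[L_0/2,L_0]$.

Set $x=\log(L_0/3)$ and fix $\rho$ so large that $G^+\ge x$ on every $\mathcal E_k$. Then

$$
P(G^+\ge x)\ge\frac{(d+1)\omega}{2L_0}=\frac{(d+1)\omega}{6}\,e^{-x}.
$$

By Stirling's formula, $(d+1)\omega$ is at least a constant multiple of $d^{1/2}$. As $d\to\infty$ we have $x\to\infty$ and $x\le(d+r)\log n=O(d^2\log d)$. Hence $(d+1)\omega/6\ge x^{1/5}$ for all large $d$. ∎

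### A.4 Proof of Theorem 3

We integrate the likelihood ratio over $\beta$, as in the method of mixtures (Robbins, 1970). The natural mixing measure depends on the risk sets and so is random. The main work is to dominate it, apart from a negligible piece, by a deterministic kernel of total mass $O(x^9)$. Throughout, the constants in $O(\cdot)$ are absolute.

It suffices to show that $P(G^+>x)=O(x^9e^{-x})$ for $x\ge2$. After transforming all times by the cumulative hazard of $T_i$, we may take the $T_i$ to be standard exponential. Number the subjects so that $z_1\le\cdots\le z_n$. Let $S(t)=\{i:C_i\ge t\}$, a deterministic set containing $R(t)$. The number $N(t)$ of observed failures has intensity $|R(t)|$.

**Step 1: functions of a risk set.** For a nonempty set $R$ and $\beta\ge0$, put

$$
h_i^R=\frac{|R|e^{\beta z_i}}{\sum_{l\in R}e^{\beta z_l}},\qquad k(\beta,R)=\frac1{|R|}\sum_{i\in R}h_i^R\log h_i^R.
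$$

With $\psi(u)=u\log u-u+1\ge0$, define

$$
V(\beta,R)=|R|\frac{\partial k}{\partial\beta}=\beta\min_{a}\sum_{i\in R}h_i^R(z_i-a)^2,\tag{3}
$$

$$
H(\beta,R)=|R|(1-e^{-k})=\min_{\lambda>0}\sum_{i\in R}\psi(\lambda e^{\beta z_i}).\tag{4}
$$

The second equality in (3) follows by differentiation. That in (4) holds because $\sum_R\psi(\lambda h_i^R)=|R|(\lambda\log\lambda+\lambda k-\lambda+1)$, which is smallest at $\lambda=e^{-k}$.

Set $k=V=H=0$ for the empty set. Both $k$ and $H$ vanish at $\beta=0$ and are continuous and nondecreasing in $\beta$. At $\beta=\infty$ we use their limits. By (4), $H$ is also nondecreasing in $R$. Since $k/(1-e^{-k})\le1+k$,

$$
\int_0^bV(\beta,R)\,d\beta=|R|\,k(b,R)\le\{1+k(b,R)\}H(b,R).\tag{5}
$$

Say that $R\subseteq F$ is *$M$-dense* in $F$ if every initial or final segment of $F$ has at least a fraction $1/M$ of its members in $R$.

**Lemma 2** *If $R$ is $M$-dense in $F$, then*

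$$
H(\beta,F)\le MH(\beta,R),\qquad V(\beta,R)\le MV(\beta,F),\qquad k(\beta,F)\le M\{k(\beta,R)+1\}.
$$

*Proof.* A nonnegative monotone sequence $\phi_i$ is a nonnegative combination of indicators of initial or final segments, so $\sum_F\phi_i\le M\sum_R\phi_i$. The sequence $\psi(\lambda e^{\beta z_i})$ is a sum of two such sequences, which gives the first inequality. Taking $\phi_i=e^{\beta z_i}$ gives $h_i^R\le Mh_i^F$, and (3) gives the second. Finally, $h_i^F\le(|F|/|R|)h_i^R\le Mh_i^R$ for all $i\in F$, so

$$
k(\beta,F)\le\log M+\frac1{|R|}\sum_{i\in F}h_i^R\log_+h_i^R\le\log M+M\{k(\beta,R)+1/e\}.
$$

The third inequality follows from $\log M\le M/e$. ∎

**Lemma 3** *For any set $F$ and any $y\ge1$,*

$$
\int_0^\infty I\{H(\beta,F)\le y\}\max_{R\subseteq F}V(\beta,R)\,d\beta=O(y^3).
$$

*Proof.* It suffices to bound the integral over $[0,b]$ for finite $b>0$ with $H(b,F)\le y$. Shift the covariate so that $\lambda=1$ attains the minimum defining $H(b,F)$. Let $F_-=\{i\in F:bz_i<-1\}$. Since $\psi(u)>1/4$ for $u\le1/e$, we have $|F_-|\le4y$.

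If $R\not\subseteq F_-$ and $\beta\le b$, the average of $e^{\beta z_i}$ over $R$ is at least $1/\{e(1+4y)\}$. Taking $a=0$ in (3),

$$
V(\beta,R)\le e(1+4y)\sum_{i\in F}\beta z_i^2e^{\beta z_i}.
$$

The sum integrates over $[0,b]$ to $\sum_F\psi(e^{bz_i})\le y$. If instead $R\subseteq F_-$, taking $a=\max_Rz_i$ gives

$$
V(\beta,R)\le4y\sum_{i,l\in F_-}\beta(z_i-z_l)^2e^{-\beta|z_i-z_l|},
$$

and each term of the sum integrates to at most one. Neither bound depends on $R$. ∎

**Step 2: early risk sets are dense.** Let $t\le1/4$. Members of $S(t)$ are absent from $R(t)$ independently, each with probability $1-e^{-t}$. Let $W(t)\ge0$ be the largest excess of absent over present subjects in an initial or final segment of $S(t)$. The gambler's ruin bound gives $P\{W(t)\ge w\}\le2(e^t-1)^w$ for integers $w\ge1$. Hence

$$
P\{W(t)>0\}\le4t,\qquad P\{W(t)>x\}\le2e^{-x}.\tag{6}
$$

Let $\bar R(t)$ be the smallest interval of $S(t)$ containing $R(t)$. Suppose that $W(t)\le w$ and $R(t)\ne\emptyset$. Then $\bar R(t)$ omits at most $w$ subjects at each end of $S(t)$. Any initial or final segment of $\bar R(t)$ has some number $a\ge1$ of present subjects and at most $a+w$ absent ones. Thus $R(t)$ is $(w+2)$-dense in $\bar R(t)$.

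From now on $M=x+2$, and $\mathcal F(t)$ is the family of at most $(x+1)^2$ sets obtained from $S(t)$ by removing at most $x$ subjects from each end.

**Step 3: restricting $\beta$.** Define the nondecreasing function

$$
D(\beta)=\int_0^\infty k\{\beta,R(t)\}\,dN(t)=\ell(\beta)-\beta\ell'(\beta),
$$

and call $\beta\ge0$ *admissible* if $D(\beta)\le x$. For fixed $\beta$, the process $\exp(\int_0^tH\,ds-\int_0^tk\,dN)$, with $H$ and $k$ evaluated at $\{\beta,R(s)\}$, is a nonnegative local martingale starting at one. Therefore

$$
P\Big[D(\beta)\le x,\ \int_0^\infty H\{\beta,R(t)\}\,dt\ge2x\Big]\le e^{-x}.\tag{7}
$$

Let $\epsilon=2^{-\lceil2x\rceil}\le e^{-x}$ and $\mathcal T=\{\epsilon,2\epsilon,4\epsilon,\ldots,1/4\}$, so that $|\mathcal T|=O(x)$. Put

$$
Q(\beta)=\int_0^\epsilon H\{\beta,S(t)\}\,dt,\qquad b_0=\sup\{\beta:Q(\beta)\le8x\}.
$$

We claim that there is an event $\Omega_0$ with $P(\Omega_0^c)=O(x^3e^{-x})$ on which $W(s)\le x$ for all $s\in\mathcal T$, and every admissible $\beta$ satisfies

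$$
\beta\le b_0,\qquad H\{\beta,\bar R(s)\}\le2Mx/s\quad(s\in\mathcal T).\tag{8}
$$

For the first inequality we may assume $b_0<\infty$, so that $Q(b_0)=8x$. By (6) and Markov's inequality, times with $W(t)>0$ contribute at most half of $Q(b_0)$, except with probability $8\epsilon$. At all other times $R(t)$ is 2-dense in $S(t)$. Lemma 2 then gives $\int H\{b_0,R(t)\}dt\ge2x$. By (7), $b_0$ is inadmissible outside a further event of probability $e^{-x}$.

For the second inequality, fix $s\in\mathcal T$ and $F\in\mathcal F(s)$. We may assume that $H(b,F)=2Mx/s$ for some finite $b$, since otherwise the bound holds for $F$ at every $\beta$. Risk sets decrease in time, so on $\{W(s)\le x,\ \bar R(s)=F\}$,

$$
\int_0^sH\{b,R(t)\}\,dt\ge sH\{b,R(s)\}\ge sH(b,F)/M=2x.
$$

By (7), the probability that this event occurs and $b$ is admissible is at most $e^{-x}$. A union bound over the $O(x^3)$ pairs $(s,F)$, together with (6), proves the claim.

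**Step 4: the mixture.** Suppose that $G^+>x$. If $\ell$ attains its maximum over $[0,\infty)$, then $D=G^+$ at that point. Otherwise $\ell$ is increasing, bounded and concave, so $\beta\ell'(\beta)\to0$ and $D(\beta)\to G^+$. In either case $D$ rises from $x-1$ to $x$ within an interval on which $\ell'\ge0$, and there $\ell\ge D$. Hence

$$
I(G^+>x)\le\int_0^\infty I\{D(\beta)\le x,\ \ell(\beta)\ge x-1\}\int_0^\infty\frac{V\{\beta,R(t)\}}{|R(t)|}\,dN(t)\,d\beta.\tag{9}
$$

Call a time $t$ *regular* in any of the following cases:

- $t\le\epsilon$ and $W(t)=0$;
- $\epsilon<t\le1/4$ and $W(t)\le x$;
- $1/4<t\le x$.

Regularity is predictable. Split the right side of (9) into $J_{\rm reg}+J_{\rm irr}$ according to whether the failure time is regular. Then

$$
P(G^+>x)\le P(\Omega_0^c)+E(J_{\rm irr};\Omega_0)+E(J_{\rm reg};\Omega_0).\tag{10}
$$

In the remaining steps we use the fact that $k\{\beta,R(t)\}\le x$ whenever $\beta$ is admissible and $t$ is a failure time.

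**Step 5: irregular failures.** By (5), a failure at $t$ contributes to (9) at most $(1+x)/|R(t)|$ times the supremum of $H\{\beta,R(t)\}$ over admissible $\beta$. We bound this supremum on $\Omega_0$ by a predictable quantity and then replace $dN(t)$ by $|R(t)|\,dt$ in the expectation.

For $t\le\epsilon$, the supremum is at most $H\{b_0,S(t)\}$. By (6), the expected contribution is at most $(1+x)4\epsilon Q(b_0)=O(x^2e^{-x})$.

For $t\in(s,2s]$, with $s\in\mathcal T$ and $s<1/4$, the supremum is at most $2Mx/s$ by (8). By (6), each of these $O(x)$ intervals contributes $O(x^3e^{-x})$.

For $t>x$, let $b_1=\sup[\beta:H\{\beta,R(1/4)\}\le8Mx]$. By (8), the supremum is at most $H\{b_1,R(t)\}$. Each member of $R(1/4)$ remains in $R(t)$ with conditional probability at most $e^{1/4-t}$. Using in (4) the $\lambda$ that is optimal for $R(1/4)$, and monotone convergence if $b_1=\infty$, we obtain

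$$
E[H\{b_1,R(t)\}\mid R(1/4)]\le8Mx\,e^{1/4-t}.
$$

Integrating over $t>x$ gives a contribution of $O(x^3e^{-x})$. Altogether $E(J_{\rm irr};\Omega_0)=O(x^4e^{-x})$.

**Step 6: regular failures.** We construct a deterministic $g$ such that, on $\Omega_0$, $V\{\beta,R(t)\}\le g(\beta,t)$ for all admissible $\beta$ and all regular failure times $t$. Let $\nu=M(x+1)$.

For $t\le\epsilon$, $R(t)$ is 2-dense in $S(t)$. By Lemma 2 and (8) we may take

$$
g(\beta,t)=2V\{\beta,S(t)\}\,I[\beta\le b_0,\ k\{\beta,S(t)\}\le\nu].
$$

By (5), its integral over $\beta$ and $t\le\epsilon$ is at most $2(1+\nu)Q(b_0)=O(x^3)$.

For $t\in(s,2s]$, with $s\in\mathcal T$ and $s<1/4$, $R(t)$ is $M$-dense in $\bar R(t)\in\mathcal F(t)$ and is contained in $\bar R(s)$. By Lemma 2 and (8) we may take

$$
g(\beta,t)=M\sum_{F\in\mathcal F(t)}V(\beta,F)\,I\{H(\beta,F)\le2M^2x/s,\ k(\beta,F)\le\nu\}.
$$

By (5), its integral over $\beta$ is at most $M(x+1)^2(1+\nu)2M^2x/s=O(x^8/s)$. These intervals therefore contribute $O(x^9)$ in total.

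For $1/4<t\le x$, $R(t)$ is contained in $\bar R(1/4)\in\mathcal F(1/4)$. By (8) we may take

$$
g(\beta,t)=\sum_{F\in\mathcal F(1/4)}I\{H(\beta,F)\le8Mx\}\max_{R\subseteq F}V(\beta,R).
$$

By Lemma 3, its integral over $\beta$ and $t\le x$ is $O(x\cdot x^2\cdot x^6)$. With $g=0$ for $t>x$, we conclude that $\iint g=O(x^9)$.

Now fix $\beta$, and let $L(t)$ be the product of the factors $h_i^{R(X_i)}$ over the failures observed by time $t$. Because $\sum_{i\in R}h_i^R=|R|$, this is a bounded martingale with mean one and final value $e^{\ell(\beta)}$. Conditioning at each failure time and then compensating gives

$$
E\Big\{e^{\ell(\beta)}\int\frac{g(\beta,t)}{|R(t)|}\,dN(t)\Big\}=E\int L(t)\frac{g(\beta,t)}{|R(t)|}\,dN(t)\le E\int L(t-)\,g(\beta,t)\,dt=\int g(\beta,t)\,dt.
$$

Since $I\{\ell(\beta)\ge x-1\}\le e^{\ell(\beta)+1-x}$, it follows that $E(J_{\rm reg};\Omega_0)\le e^{1-x}\iint g=O(x^9e^{-x})$. Substituting into (10) completes the proof. ∎

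### A.5 Proof of Theorem 4

We show that each unimportant covariate is kept with probability at most $2e^{-x_n}=f/p_n$. Summing over $\mathcal M^c$ then gives the result.

Under Assumption 1 this is Theorem 1. Under Assumption 2, condition on the design and apply Theorem 3 to $z$ and to $-z$, with $x=x_n+9\log(1+x_n)+c'$. Since $1+x\le(10+c')(1+x_n)$, the probability is at most $2c(10+c')^9e^{-c'}e^{-x_n}$. This is at most $2e^{-x_n}$ when $c'$ is a sufficiently large absolute constant. ∎

### A.6 Proof of Theorem 5

We bound $G$ below by the score at zero and then show that the score concentrates. Fix $j\in\mathcal M$. Since $-\ell''\le nK^2$, we have $G\ge\ell'(0)^2/(2nK^2)$. Write

$$
\ell'(0)=\sum_i\delta_i\{Z_i-e(X_i)\}-\sum_i\frac{\delta_iA_i}{|R(X_i)|},\qquad A_i=\sum_lI(X_l\ge X_i)\{Z_l-e(X_i)\}.
$$

Given $X_i$, the terms of $A_i$ with $l\ne i$ are independent and centered, and all terms are bounded by $2K$. Put $\eta=c_1n^{-\kappa}/4$. For large $n$, Hoeffding's inequality shows that the following all hold, except with probability at most $(2n+3)\exp(-c_3n^{1-2\kappa})$ for some $c_3>0$:

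- the first sum is within $n\eta$ of $nu$;
- $|R(\tau)|\ge n\pi_0/2$;
- $\max_i|A_i|\le n\pi_0\eta/2$.

On this event $|\ell'(0)|\ge n|u|-2n\eta\ge c_1n^{1-\kappa}/2$, so $G\ge c_1^2n^{1-2\kappa}/(8K^2)$ and the covariate is kept. A union bound over $\mathcal M$, with $c_2=c_3/2$, gives the theorem. ∎
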